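# How Many Equations Define the Label Projection Correlation? A Near-Cubic Lower Bound for Exact Evaluation in Dimension Three and Above

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample label projection correlation can be evaluated in $O(n\log n)$ operations for a scalar feature, but its formula for a vector feature has order $n^3$ terms. We determine how far this formula can be shortened. Fix a dimension $p\ge3$ and $K\ge2$ classes with sizes of order $n$. Consider systems in which each equation applies an arbitrary $C^3$ function to a bounded number of polynomials, of degree at most $n^\gamma$, in the data and the unknowns. We prove that $\Omega(n^3/\log n)$ equations are necessary for a nonsingular solution to give the exact statistic on any set of samples of positive measure. For every fixed $\gamma>0$, this order is attained. Consequently, for a feature with a density, an exact algorithm almost surely takes $\Omega(n^3/\log n)$ steps, whatever smooth binary operations it uses. A bound of the same order holds for approximation to arbitrary accuracy with a fixed library such as arithmetic, exp, log and arccos. With analytic operations, it also holds in the worst case for ranking two feature groups. In the plane, $O(n^2\log n)$ operations suffice.

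**Keywords**: Projection correlation, Categorical variable, Computational lower bound, Smooth superposition, Feature selection

# 1. Introduction

Averaging over projections turns a univariate rank statistic into a multivariate statistic that needs neither moments nor tuning parameters. Escanciano (2006) used this device for model checking, Zhu et al. (2017) for independence testing, and Kim et al. (2020) for two-sample testing. Each resulting statistic is a sum involving the angles of triangles spanned by the sample.

Liu and Shang (2025) applied the device to a numerical feature and a categorical label. Their label projection correlation costs $O(n\log n)$ in one dimension and $O(n^3)$ in general, and they name the cubic cost as a main limitation. Related statistics have been accelerated by changing the weight function (Zhang and Zhu 2024) or by sampling directions (Huang and Huo 2022). Both approaches change the number being computed. They leave open whether the statistic itself has a shorter form.

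The closest lower bounds that we know concern sums of radicals. Shamos and Yuval (1976) showed that the mean distance between $n$ planar points requires $n(n-1)/2$ square roots; see also Pippenger (1981). Grigoriev et al. (1995) proved that a sum of $m$ independent radicals requires $m$ evaluations of roots, logarithms or exponentials. These results rely on the list of permitted operations, each of which supplies at most one new radical. An unrestricted function may supply any number of radicals at once, and so may the solution of an equation.

In this paper, we prove a lower bound that needs no such list. It permits arbitrary $C^3$ operations with boundedly many arguments, and nonsingular implicit equations. Branching and polynomials of degree at most $n^\gamma$ are free. For fixed $p\ge3$ and class sizes of order $n$, exact evaluation still requires $\Omega(n^3/\log n)$ equations at almost every sample. For $\gamma>0$, a construction matches this bound, including the logarithm. Under further restrictions on the operations, we extend the bound to arbitrarily accurate approximation, singular systems and feature ranking.

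The proof joins two older ideas. The first, due to Hilbert and Ostrowski (1920), is that the derivatives of a smooth superposition satisfy algebraic relations; see Filom et al. (2020) for a recent account. This alone is insufficient here, because the derivatives of our statistic are algebraic functions and satisfy many relations themselves. The second is the counting of linearly independent products, used by Shoup and Smolensky (1997) and applied to square roots of primes by Baur and Halupczok (1999) and Lokam (2006). We show that a small system forces a *multilinear* relation among third derivatives, while the third derivatives of the statistic satisfy none.

Section 2 introduces the model and states the results. Section 3 treats two related statistics, and Section 4 concludes. The proofs are collected in the Appendix.

# 2. The Complexity of the Label Projection Correlation

## *2.1 Motivation*

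Let $(X_i,Y_i)_{i=1}^n$ be a sample with $X_i\in\mathbb R^p$ and $Y_i\in\{1,\dots,K\}$, where $K\ge2$. Let $\Theta_k=\{i:Y_i=k\}$ and $n_k=|\Theta_k|\ge1$. Write $a_{ijl}$ for the angle between $X_i-X_l$ and $X_j-X_l$. By convention, it is $0$ if exactly one of these vectors vanishes and $-\pi$ if both do. The estimator of Liu and Shang (2025) is

$$\widehat{LPC}_n=\frac{\hat S_1-\hat S_2}{\hat S_1+\pi\hat S_3},$$

where

$$\hat S_1=\frac1{n^3}\sum_{i,j,l}a_{ijl},\qquad \hat S_2=\frac1{n^2}\sum_k\frac1{n_k}\sum_{i,j\in\Theta_k}\sum_l a_{ijl},\qquad \hat S_3=\frac1{n^2}\sum_{i,j}I(X_i=X_j).$$

We fix the labels and regard the estimator as a function $\Lambda(x)$ of $x=(X_1,\dots,X_n)\in\mathbb R^{np}$. Let $\mathcal T_k$ be the set of triples $\tau=\{i,j,l\}$ with $i,j\in\Theta_k$ and $l\notin\Theta_k$, and put $\theta_\tau=a_{ijl}$. Let

$$\mathcal T=\bigcup_k\mathcal T_k,\qquad N=|\mathcal T|=\sum_k\binom{n_k}{2}(n-n_k).$$

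We assume $N\ge1$. For two equal classes, $N\sim n^3/8$.

***Lemma 1.*** *If the $X_i$ are distinct, then*

$$\Lambda(x)=\frac1{n^2-1}\Big(n^2-\sum_k n_k^2+K-1-\frac6\pi\sum_k\frac1{n_k}\sum_{\tau\in\mathcal T_k}\theta_\tau\Big).\tag{1}$$

Thus the angle sum of a triangle already removes all triples with one or three labels. The question is whether some other identity can remove most of the rest.

For $p\ge2$, let $\mathcal X$ be the set of samples with no three collinear points. It is open, its complement is Lebesgue null, and $\Lambda$ is real analytic on it.

## *2.2 Smooth Systems*

A *smooth system* with parameters $(T,d,D)$ consists of $T$ equations in unknowns $z\in\mathbb R^T$:

$$G_t(x,z):=g_t\big(P_{t1}(x,z),\dots,P_{td}(x,z)\big)=0,\qquad t=1,\dots,T.\tag{2}$$

Each $g_t$ is an arbitrary $C^3$ function on an open subset of $\mathbb R^d$. Each $P_{tj}$ is an arbitrary real polynomial of degree at most $D$, where $D\ge1$. All of them may depend on $n$ and on the labels. We call $T$ the *size*.

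A solution is *regular* if $\partial G/\partial z$ is invertible there. The system *represents $\Lambda$ at $x$* if some regular solution has $z_1=\Lambda(x)$. Nothing is charged for finding this solution. By the implicit function theorem, the regular solutions are covered by countably many graphs of $C^3$ maps $x\mapsto z(x)$, which we call *branches*.

The model includes the following methods.

* **Real-number algorithms.** Take any countable library of real constants and $C^3$ operations with at most two arguments. A run with $T$ operations is a triangular system with parameters $(T,3,1)$, and its solution is regular. Comparisons, rounding, memory addressing and random bits only select one of countably many such systems.
* **Fast algebra.** Matrix products, Fourier transforms and determinants are polynomials, so they are free within the degree limit.
* **Iterations run to convergence.** Suppose that $z\leftarrow\Phi(x,z)$ converges to a fixed point at which $I-\partial\Phi/\partial z$ is invertible. The limit is a regular solution of a system that describes a single iteration.

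## *2.3 Lower Bound*

For $\tau=\{i,j,l\}$, let $\partial_\tau=\partial^3/\partial X_{i1}\partial X_{j1}\partial X_{l1}$, where $X_{i1}$ is the first coordinate of $X_i$. For $\tau\in\mathcal T$, with $l$ as above, put

$$B_\tau=(X_i-X_l)^T(X_j-X_l),\qquad A_\tau=\|X_i-X_l\|^2\|X_j-X_l\|^2-B_\tau^2.$$

The polynomial $A_\tau$ is four times the squared area of the triangle, so it is defined for every triple. For a set $S$ of triples, let $A_S=\prod_{\tau\in S}A_\tau$. A polynomial is *multilinear* if it has degree at most one in each variable.

***Lemma 2.*** *Let $p\ge3$.*

(1) *On every ball in $\mathcal X$, the functions $\sqrt{A_S}$ are linearly independent over the field $\mathbb C(x)$ of rational functions.*

(2) *For every triple $\tau=\{i,j,l\}$, the derivative $\partial_\tau a_{ijl}$ is $\sqrt{A_\tau}$ times a nonzero rational function.*

(3) *For every nonzero real multilinear polynomial $Q$, the zero set of $Q\big((\partial_\tau\Lambda)_{\tau\in\mathcal T}\big)$ in $\mathcal X$ is null.*

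The solutions of a small system behave in the opposite way. Throughout, $\kappa=\binom{d+3}{3}$.

***Lemma 3.*** *Consider a system (2) with $x\in\mathbb R^m$, and any $N$ partial derivatives $\partial_\tau$ in $x$ of orders between one and three. Put $M=m+\kappa T$.*

(1) *There are polynomials $J$ and $R_\tau$ in $M$ variables, with $\deg J\le TD$ and $\deg R_\tau\le7TD$, such that on every branch*

$$\partial_\tau z_1(x)=R_\tau(w)/J(w)^5\quad\text{for all }\tau,$$

*for some $w=w(x)\in\mathbb R^M$ with $J(w)\ne0$.*

(2) *If $M\log_2(8NTD)<N$, there is a nonzero real multilinear polynomial $Q$ such that $Q\big((\partial_\tau z_1)_\tau\big)=0$ on every branch.*

*The polynomials $J$, $R_\tau$ and $Q$ depend on the $P_{tj}$ but not on the $g_t$.*

Accordingly, we call $(T,d,D)$ *small* if

$$\Big(np+\binom{d+3}{3}T\Big)\log_2(8NTD)<N.\tag{3}$$

***Theorem 1.*** *Let $p\ge3$.*

(1) *A system with small parameters represents $\Lambda$ only on a Lebesgue null set.*

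(2) *Fix $p,K,d$ and $\gamma\ge0$. Let the observations be i.i.d., let $X$ have a density, and let $p_k=P(Y=k)>0$. For each $n$ and each label vector, choose any countable family of systems with this $d$ and with $D\le n^\gamma$. Almost surely, every member that represents $\Lambda$ at the observed sample has size*

$$T\ge\left(\frac{\sum_k p_k^2(1-p_k)}{2(6+\gamma)\kappa}-o(1)\right)\frac{n^3}{\log_2n}.$$

In particular, an exact real-number algorithm takes $\Omega(n^3/\log n)$ steps with probability one under these assumptions. Some smoothness of the operations is essential. By the superposition theorem of Kolmogorov (1957), $O(n^2)$ continuous operations suffice on any compact subset of $\mathcal X$ when $p$ is fixed.

## *2.4 Sharpness*

The next theorem shows that neither the logarithm nor the condition $p\ge3$ can be removed from Theorem 1.

***Theorem 2.***

(1) *Let $p\ge2$ and $D\ge8$. A single system with $d=3$, degree at most $D$ and size*

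$$T\le\frac{2N}{\lfloor\log_2D\rfloor-2}+2K+1$$

*represents $\Lambda$ on all of $\mathcal X$.*

(2) *Let $p=2$. Finitely many systems with parameters $(K+1,3,n^3)$ together represent $\Lambda$ on $\mathcal X$. Moreover, for distinct points, $\Lambda$ can be evaluated with $O(n^2\log n)$ arithmetic operations, comparisons and arctangents.*

Hence, for fixed $p\ge3$, $K\ge 2$, $d\ge3$ and $\gamma>0$, with $D=\lfloor n^\gamma\rfloor$ and class sizes of order $n$, the least possible size is

$$\Theta(n^3/\log n).$$

This holds whether the system must be correct on all of $\mathcal X$ or only on a set of positive measure. The construction uses the free polynomials of the model, so it is a shorter description and not a faster practical algorithm.

## *2.5 Approximation and Feature Ranking*

Theorem 1 leaves three conceivable ways around the bound. A small system might approach $\Lambda$ as its coefficients are tuned. It might determine $\Lambda$ through a singular solution. Finally, feature screening needs only the order of the statistics and not their values.

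For the first question, call a function *tame* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (van den Dries and Miller 1994). This class is closed under composition. It contains arithmetic, roots, $\exp$, $\log$, $\arccos$, $\arctan$, and the restriction of any analytic function to a compact box in its domain.

***Theorem 3.*** *Fix $n$, the labels and $p\ge3$.*

(1) *Let $(T,d,D)$ be small, and let $\mathcal G$ be a finite set of tame $C^3$ functions. For a system $\Sigma$, let $E(\Sigma,\varepsilon)$ be the set of $x\in\mathcal X$ at which some regular solution satisfies $|z_1-\Lambda(x)|\le\varepsilon$. For every probability measure $\mu$ on $\mathbb R^{np}$ with a density,*

$$\lim_{\varepsilon\to0}\ \sup_\Sigma\ \mu\big(E(\Sigma,\varepsilon)\big)=0,$$

*where $\Sigma$ ranges over all systems with these parameters and with every $g_t\in\mathcal G$.*

(2) *Let a system have real analytic $g_t$, and suppose that $((d+2)T+1,\,d+1,\,D+2)$ is small. Then, for almost every $x$, there is no solution, regular or singular, near which all solutions for that $x$ have $z_1=\Lambda(x)$.*

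Part (2) concerns verification: even a suitable list of auxiliary real numbers cannot certify the exact value through a small analytic system.

For ranking, an *analytic tree* is a finite branching program. An operation applies a real analytic function to $d$ polynomials in the inputs and earlier results. A branching node tests the sign of one such polynomial. All these polynomials have degree at most $D$.

***Theorem 4.*** *Let $p\ge3$. Suppose that an analytic tree is defined on all $(x,x')\in\mathcal X^2$ and identifies the larger of $\Lambda(x)$ and $\Lambda(x')$ whenever they differ. If every path has at most $T$ operations, then $(T+2,\,d+1,\,D)$ is not small.*

For fixed $p,K,d$, polynomially bounded $D$ and class sizes of order $n$, Theorems 3 and 4 again give bounds of order $n^3/\log n$. The groups in the first simulation of Liu and Shang (2025) have $p=3$, so Theorem 4 applies to groups of that size.

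# 3. Related Statistics

The same method applies to the main competitor of the label projection correlation and to the statistic from which it was derived. In both examples, the dimensions and $d\ge3$ are fixed.

***Example 1. Gini distance covariance***

The plug-in version of the covariance of Dang et al. (2021) is

$$\frac1{n^2}\sum_{i,j}\|X_i-X_j\|-\sum_k\frac1{nn_k}\sum_{i,j\in\Theta_k}\|X_i-X_j\|.$$

For $p\ge2$, Theorem 1(1) holds for this statistic with $N=\binom n2$. For fixed $K\ge2$ and $D=\lfloor n^\gamma\rfloor$ with $\gamma>0$, the least size is $\Theta(n^2/\log n)$. The proof also covers the mean distance. It therefore extends the bound of Shamos and Yuval (1976) to smooth systems, with a logarithmic loss that is unavoidable in this model.

***Example 2. Projection covariance***

Let $X_i\in\mathbb R^p$ and $Z_i\in\mathbb R^q$ with $p,q\ge3$. Let $a_{ijl}$ and $b_{ijl}$ be the angles of the two samples, now set to zero when indices repeat. Put $\bar b_{il}=n^{-1}\sum_jb_{ijl}$ and $\bar b_l=n^{-1}\sum_i\bar b_{il}$. The squared sample projection covariance of Zhu et al. (2017) is

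$$V=\frac1{n^3}\sum_{i,j,l}a_{ijl}\,(b_{ijl}-\bar b_{il}-\bar b_{jl}+\bar b_l).$$

Any system that represents $V$ on a set of positive measure satisfies

$$n(p+q)+\kappa T\ge\binom n3-n^2,\tag{4}$$

whatever its degree $D$. The direct formula thus has the optimal order $\Theta(n^3)$.

# 4. Conclusion

From dimension three onward, the exact label projection correlation has no substantially subcubic description by smooth equations with boundedly many arguments. With polynomials of degree $n^\gamma$, $\gamma>0$, and class sizes of order $n$, the least size has order $n^3/\log n$. This exceeds the least size for the Gini distance covariance by a factor of order $n$.

The results have limits. They concern real-number computation, and Theorem 3 gives no explicit tolerance. They therefore do not exclude fast approximations at the precision needed for statistical inference. Theorem 4 is a worst-case statement driven by near ties. For ordinary algorithms without free polynomials, a factor of $\log n$ remains between our bound and the direct formula. The optimal running time in the plane is also left open.

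# Appendix

***The proof of Lemma 1.*** For distinct points, $\hat S_3=1/n$. Terms with exactly two equal indices vanish, and $a_{iii}=-\pi$. The six orderings of a triple of distinct indices contribute $2\pi$ in total. Hence

$$n^2\hat S_1=\frac\pi3(n^2-3n-1),\qquad n^2(\hat S_1+\pi\hat S_3)=\frac\pi3(n^2-1).$$

The same calculation within each class gives

$$n^2\hat S_2=\frac\pi3\sum_k(n_k^2-3n_k-1)+2\sum_k\frac1{n_k}\sum_{\tau\in\mathcal T_k}\theta_\tau.$$

Substitution yields Eq.(1). □

***The proof of Lemma 2.***

(1) We use a standard fact from Kummer theory. If no nonempty subproduct of given elements of a field of characteristic zero is a square, then the square roots of all subproducts are linearly independent over that field. It therefore suffices to show that $A_S$ is not a square in $\mathbb C(x)$ when $S\neq\emptyset$. By unique factorization, it suffices to show this in $\mathbb C[x]$.

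Choose $\tau=\{i,j,l\}\in S$ and set

$$X_i=(0,0,1),\qquad X_j=(0,0,-1),\qquad X_l=(s,t,0),$$

with any further coordinates equal to zero. Place the remaining points one at a time so that, at $s=t=0$, no other triple is collinear. Then $A_\tau=4(s^2+t^2)$, and every other factor of $A_S$ is nonzero at the origin.

The lowest homogeneous part of $A_S$ in $(s,t)$ is thus a nonzero multiple of $(s+\mathrm it)(s-\mathrm it)$. This is not a square, whereas the lowest homogeneous part of a square is a square.

(2) Write $\theta=a_{ijl}=\operatorname{arccot}(B/\sqrt A)$, with $A=A_\tau$ and $B=(X_i-X_l)^T(X_j-X_l)$. Every first partial derivative satisfies

$$\partial\theta=\frac{\tfrac12B\,\partial A-A\,\partial B}{A(A+B^2)}\sqrt A.\tag{5}$$

The set $\mathbb R(x)\sqrt A$ is closed under differentiation. Hence $\partial_\tau\theta=r\sqrt A$ for one rational function $r$, wherever the triple is not collinear.

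To see that $r\ne0$, take $\varepsilon>0$ and

$$X_i=(\varepsilon a,0,1),\qquad X_j=(\varepsilon b,0,-1),\qquad X_l=(\varepsilon c,\varepsilon,0).$$

Then $B=-1+O(\varepsilon^2)$ and

$$A=\varepsilon^2\{4+(a+b-2c)^2\}+\varepsilon^4(a-b)^2>0.$$

As $\varepsilon\to0$, it follows that $(\pi-\theta)/\varepsilon\to h(a+b-2c)$, where $h(t)=\sqrt{4+t^2}$. If $r=0$, all mixed third differences of $\theta$ in $(a,b,c)$ vanish. The same then holds for the limit, which forces $h'''\equiv0$. This is false.

(3) Only one term of Eq.(1) involves all three points of a given $\tau\in\mathcal T$. By part (2), $\partial_\tau\Lambda=r_\tau\sqrt{A_\tau}$ with $r_\tau\ne0$ rational. If $Q$ has coefficients $q_S$, then

$$Q\big((\partial_\tau\Lambda)_\tau\big)=\sum_{S\subseteq\mathcal T}q_S\Big(\prod_{\tau\in S}r_\tau\Big)\sqrt{A_S}.$$

By part (1), this analytic function does not vanish identically on any ball. Its zero set is therefore null. □

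***The proof of Lemma 3.***

(1) Let $w$ list $x$, $z$, and all partial derivatives of orders one to three of each $g_t$, evaluated at $(P_{t1},\dots,P_{td})$. It has $m+T+T(\kappa-1)=M$ entries.

By the chain rule, each first partial derivative of $G_t$ is a polynomial in $w$ of degree at most $D$. Thus $J=\det(\partial G/\partial z)$ has degree at most $TD$.

For a coordinate $x_a$, let $\delta_a$ be $J$ times the total derivative in $x_a$ along a branch. We compute its action on the entries of $w$.

* $\delta_ax_b$ is $J$ or $0$.
* By Cramer's rule, $\delta_az_s$ is a polynomial of degree at most $TD$. Like $J$, it involves only first derivatives of the $g_t$.
* For a multi-index $\beta$ of order one or two,
$$\delta_a(\partial^\beta g_t)=\sum_j(\partial_j\partial^\beta g_t)\,\delta_aP_{tj}.$$
This has degree at most $1+(D-1)+TD\le2TD$.

These rules depend only on the $P_{tj}$. On a polynomial involving derivatives of the $g_t$ of order at most two, $\delta_a$ raises the degree by at most $2TD$ and the order by at most one.

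A first derivative of $z_1$ has the form $R/J$ with $\deg R\le TD$. Moreover,

$$\frac{\partial}{\partial x_a}\frac{R}{J^k}=\frac{J\,\delta_aR-kR\,\delta_aJ}{J^{k+2}}.$$

Second derivatives therefore have denominator $J^3$ and a numerator of degree at most $4TD$. Third derivatives have denominator $J^5$ and a numerator of degree at most $7TD$. Bringing the lower orders to the denominator $J^5$ proves the claim.

(2) For each subset $S$ of the $N$ indices, form the polynomial

$$J^{5(N-|S|)}\prod_{\tau\in S}R_\tau.$$

These $2^N$ polynomials have degree at most $7NTD$. They lie in a real vector space of dimension at most

$$(7NTD+1)^M\le(8NTD)^M<2^N.$$

Hence they satisfy a nontrivial linear relation. Evaluating it at $w(x)$ and dividing by $J^{5N}$ gives $Q$. □

***The proof of Theorem 1.***

(1) It suffices to consider one branch. Let $E\subseteq\mathcal X$ be the set on which $z_1=\Lambda$ along this branch.

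For any $C^1$ function $h$, the set $\{h=0,\ \nabla h\ne0\}$ is a $C^1$ hypersurface and is null. Apply this to $z_1-\Lambda$, then to its first derivatives, and then to its second derivatives. We obtain $\partial_\tau z_1=\partial_\tau\Lambda$ for all $\tau$, almost everywhere on $E$.

With $Q$ from Lemma 3(2), it follows that $Q((\partial_\tau\Lambda)_\tau)=0$ almost everywhere on $E$. Lemma 2(3) shows that $E$ is null.

(2) Conditionally on the labels, $x$ has a density. By part (1) and countability, almost surely no chosen system with small parameters represents $\Lambda$ at the sample, for any $n$.

If $T\le N$, then $N\le n^3/6$ gives $8NTD\le n^{6+\gamma}$. Failure of Eq.(3) then implies

$$np+\kappa T\ge\frac{N}{(6+\gamma)\log_2n}.$$

This inequality is trivial if $T>N$. Finally, $N/n^3\to\frac12\sum_kp_k^2(1-p_k)$ almost surely by the strong law of large numbers. □

***The proof of Theorem 2.***

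(1) We use the classical resolvent construction of Lagrange to store several square roots in one unknown. Put $L=\lfloor\log_2D\rfloor-2$. Split each $\mathcal T_k$ into groups of at most $L$ triples, using at most $N/L+K$ groups in total.

For a group $\mathcal I$ and signs $\sigma\in\{\pm1\}^{\mathcal I}$, let $u_\sigma=\sum_{\tau\in\mathcal I}\sigma_\tau\sqrt{A_\tau}$. Define

$$\Psi(x,u)=\prod_\sigma(u-u_\sigma),\qquad W(x,u)=\sum_\sigma\ \prod_{\tau\in\mathcal I}\big(B_\tau+\mathrm i\sigma_\tau\sqrt{A_\tau}\big)\prod_{\sigma'\ne\sigma}(u-u_{\sigma'}).$$

Both expressions are even in each $\sqrt{A_\tau}$, so they are polynomials in $(x,u)$. Since $\deg A_\tau=4$ and $\deg B_\tau=2$, their degrees are at most $2L+2^{L+1}\le D$.

On $\mathcal X$, the number $u_+=\sum_{\tau\in\mathcal I}\sqrt{A_\tau}$ is strictly larger than every other $u_\sigma$. Hence $\partial_u\Psi(x,u_+)>0$, and

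$$W(x,u_+)=\partial_u\Psi(x,u_+)\prod_{\tau\in\mathcal I}\big(B_\tau+\mathrm i\sqrt{A_\tau}\big).$$

This number is nonzero and has argument $\varphi_+=\sum_{\tau\in\mathcal I}\theta_\tau$ modulo $2\pi$. Thus $(u_+,\varphi_+)$ solves

$$\Psi(x,u)=0,\qquad \operatorname{Re}W(x,u)\sin\varphi-\operatorname{Im}W(x,u)\cos\varphi=0.\tag{6}$$

The Jacobian in $(u,\varphi)$ is triangular, with nonzero diagonal entries $\partial_u\Psi$ and $|W|$. Use Eq.(6) for every group, and add one linear equation expressing $z_1$ through Eq.(1). The resulting solution is regular, and the size is as stated.

(2) In the plane, $\sqrt{A_\tau}=|\det(X_i-X_l,X_j-X_l)|$. Once the signs of these determinants are fixed, $W_k=\prod_{\tau\in\mathcal T_k}(B_\tau+\mathrm i\sqrt{A_\tau})$ is a polynomial of degree at most $2N\le n^3$. The second equation in Eq.(6) for each $W_k$, together with the linear equation for $z_1$, gives size $K+1$.

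For the algorithm, fix $l$ and $k\ne Y_l$. Sort the polar angles of $X_i-X_l$, $i\in\Theta_k$, as $0\le\psi_1\le\dots\le\psi_{n_k}<2\pi$. For $i<j$, the angle between two directions is $\psi_j-\psi_i$ if this is at most $\pi$, and $2\pi-\psi_j+\psi_i$ otherwise. For each $i$, a binary search and prefix sums give the sum over $j$. Summing over $i,k,l$ costs $O(n^2\log n)$. □

***The proof of Theorem 3.***

(1) By absolute continuity, it suffices to prove the claim for Lebesgue measure on a fixed closed cube $C\subset\mathcal X$. We use uniform finiteness: the members of a family of sets definable in an o-minimal structure have a bounded number of connected components (van den Dries 1998, Chapter 3).

The regular solutions with $x\in\mathcal X$ form a manifold with local coordinates $x$. On it, let $H$ be $z_1-\Lambda$ or one of its partial derivatives of order at most two. For a coordinate $x_a$ and $\eta>0$, consider

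$$\{(x,z):\ x\in C,\ |H|\le\eta,\ |\partial H/\partial x_a|>\sqrt\eta\}.\tag{7}$$

Restrict $x$ to a line parallel to the $x_a$-axis. The resulting sets form finitely many definable families, whose parameters are the polynomial coefficients, $\eta$ and the line. They therefore have boundedly many components.

Each component is a graph over an interval, because a local diffeomorphism from a connected one-dimensional manifold to a line is injective. On this interval, $H$ is monotone with slope exceeding $\sqrt\eta$ in absolute value. The interval thus has length at most $2\sqrt\eta$. By Fubini's theorem, the projection of the set (7) to $C$ has volume $O(\sqrt\eta)$, uniformly in $\Sigma$.

Apply this to the three successive differentiations in each $\partial_\tau$, with $\eta=\varepsilon,\varepsilon^{1/2},\varepsilon^{1/4}$ and $\varepsilon\le1$. Outside a set of volume $O(\varepsilon^{1/8})$, every regular solution with $|z_1-\Lambda|\le\varepsilon$ satisfies

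$$|\partial_\tau z_1-\partial_\tau\Lambda|\le\varepsilon^{1/8}\quad\text{for all }\tau.$$

Normalize the polynomial $Q$ of Lemma 3(2) so that its coefficient vector has length one, and put $F_Q=Q((\partial_\tau\Lambda)_\tau)$. The derivatives $\partial_\tau\Lambda$ are bounded on $C$. Hence $|F_Q|=O(\varepsilon^{1/8})$ on the remaining part of $E(\Sigma,\varepsilon)\cap C$, uniformly in $\Sigma$.

It remains to show that $\sup_Q\operatorname{vol}\{x\in C:|F_Q|\le\eta\}\to0$ as $\eta\to0$. Otherwise, there are $\eta_r\to0$ and normalized $Q_r$ for which these volumes exceed some $c>0$. Along a subsequence, $Q_r\to Q\ne0$ and $F_{Q_r}\to F_Q$ uniformly on $C$. Then $\operatorname{vol}\{x\in C:|F_Q|\le\eta\}\ge c$ for every $\eta>0$. This contradicts Lemma 2(3).

(2) By countability, we may fix a closed cube $C\subset\mathcal X$ and a closed ball $\mathcal B=\{\|z-z^\circ\|\le\rho\}$ such that $G$ is analytic near $C\times\mathcal B$. Let $E$ be the set of $x\in C$ for which a solution exists in the interior of $\mathcal B$, and all solutions in $\mathcal B$ have $z_1=\Lambda(x)$. We must show that $E$ is null.

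For $\eta>0$ and $\|c\|\le\eta$, define on the interior of $\mathcal B$

$$\Phi(z)=\tfrac12\sum_tG_t(x,z)^2-\eta\log\big(\rho^2-\|z-z^\circ\|^2\big)-c^Tz.$$

This function has a minimizer. For $x\in E$, comparison with an interior solution shows that $\sum_tG_t^2=O(\eta)$ at every minimizer. As $\eta\to0$, minimizers therefore accumulate only at solutions in $\mathcal B$, so their first coordinates tend to $\Lambda(x)$.

By the theorems of Sard and Fubini, we can choose $c=c(\eta)$ such that, for almost every $x$, all critical points of $\Phi$ are nondegenerate. Introduce further unknowns through

$$a_t=g_t(P_t),\qquad b_{tj}=(\partial_jg_t)(P_t),\qquad e\,(\rho^2-\|z-z^\circ\|^2)=1,$$

where $P_t=(P_{t1},\dots,P_{td})$. The critical point equations become

$$\sum_{t,j}a_tb_{tj}\frac{\partial P_{tj}}{\partial z_s}+2\eta e(z_s-z_s^\circ)-c_s=0,\qquad s=1,\dots,T.$$

Together these form a system $\Sigma_\eta$ with parameters $((d+2)T+1,\,d+1,\,D+2)$. Eliminating the new unknowns from its Jacobian leaves the Hessian of $\Phi$, so nondegenerate critical points give regular solutions.

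Restrict each $g_t$ to a finite union of bounded open boxes that covers $P_t(C\times\mathcal B)$ and has closure in its domain. The functions in $\Sigma_\eta$ then belong to a finite tame library independent of $\eta$.

Take $\eta_r\to0$. For each $\varepsilon>0$, almost every $x\in E$ belongs to $E(\Sigma_{\eta_r},\varepsilon)$ for all large $r$. Fatou's lemma and part (1) show that $E$ is null. □

***The proof of Theorem 4.*** Put $H(x,x')=\Lambda(x')-\Lambda(x)$ and $\mathcal Z=\{H=0\}$. By Lemma 2, $\Lambda$ is not locally constant. We can therefore choose a coordinate $s$ of $x'$ and a ball centered on $\mathcal Z$ on which $\partial H/\partial s\ne0$.

Follow the tree, maintaining such a ball on which all inputs take the same path. At a test, let $F$ be the tested analytic function of the inputs. If $F$ vanishes on the whole ball, continue. If $F$ is nonzero at some point of $\mathcal Z$ in the ball, pass to a smaller ball around that point on which its sign is constant.

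This process cannot reach a leaf, since every such ball contains inputs with both answers. Hence some tested function $F$ vanishes on the part of $\mathcal Z$ in the ball without vanishing identically.

Using $H$ as a local coordinate, write $F=H^rU$, where $r\ge1$ and $U$ is analytic and not identically zero on $\mathcal Z$. Move to a point of $\mathcal Z$ where $U\ne0$. After changing the sign of $F$ if necessary, $F=\tilde H^r$ near this point, where $\tilde H=HU^{1/r}$ and $\partial\tilde H/\partial s\ne0$.

We handle the multiplicity $r$ by passing to nearby level sets, as in Bürgisser (2004). Freeze the coordinates of $x'$ other than $s$, and write $\Lambda(x')=\phi(s)$. The equation $\tilde H(x,s)=\delta$ defines a function $s_\delta(x)$, jointly analytic in $(x,\delta)$, with $\phi(s_0(x))=\Lambda(x)$. For small $\delta\ne0$, we have

$$F(x,s_\delta(x))=\delta^r,\qquad \frac{\partial F}{\partial s}(x,s_\delta(x))\ne0.$$

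Form a system from the at most $T$ operations preceding the test and the two equations $F-\delta^r=0$ and $z_1-\phi(s)=0$. Its parameters are at most $(T+2,\,d+1,\,D)$, and it has a branch with $z_1=\phi(s_\delta(x))$.

The number $\delta$ enters only through the outer function $u\mapsto u-\delta^r$. If the parameters were small, Lemma 3(2) would thus give one nonzero multilinear $Q$, independent of $\delta$, with

$$Q\big((\partial_\tau\,\phi(s_\delta(x)))_\tau\big)=0.$$

Letting $\delta\to0$ gives $Q((\partial_\tau\Lambda)_\tau)=0$ on a ball. This contradicts Lemma 2(3). □

***The proof for Example 1.*** Every pairwise distance has a nonzero coefficient, since $n_k<n$. With $u=X_i-X_j$,

$$\frac{\partial^2\|u\|}{\partial X_{i1}\partial X_{j1}}=-\frac{\|u\|^2-u_1^2}{\|u\|^4}\,\|u\|,$$

and the rational factor is nonzero for $p\ge2$.

No nonempty product of distinct polynomials $\|X_i-X_j\|^2$ is a square. Indeed, give one of its pairs the difference $(s,t,0,\dots,0)$ and keep all other pairs distinct at $s=t=0$. The lowest homogeneous part is again a nonzero multiple of $s^2+t^2$. The proofs of Lemma 2(3) and Theorem 1(1) now apply with these $\binom n2$ second derivatives.

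For the upper bound, the coefficients take at most $K+1$ values. Group up to $L$ distances with the same coefficient. Their sum is the largest root of the corresponding polynomial $\Psi$ from Theorem 2, and this root is simple. One linear equation combines the groups. □

***The proof for Example 2.*** Let $y=(Z_1,\dots,Z_n)$, and work on a product of balls in which neither sample has a collinear triple. We first show that at least $\binom n3-n^2$ of the functions $\partial_\tau V$ are algebraically independent over $\mathbb R$. Here $\tau$ ranges over all triples and $\partial_\tau$ acts on $x$.

By Lemma 2(2), we can fix $x$ so that all the numbers $\rho_{\tau,l}=\partial_\tau a_{ijl}$, $\tau=\{i,j,l\}$, are nonzero. For each $\tau$, its three numbers sum to zero, so they are not all equal. Put

$$\beta_\tau(y)=\rho_{\tau,l}\,b_{ijl}+\rho_{\tau,i}\,b_{jli}+\rho_{\tau,j}\,b_{lij}.$$

Then $\partial_\tau V-2n^{-3}\beta_\tau$ is a linear combination of the $n^2$ functions $\bar b_{il}$. It thus suffices to prove that the $\beta_\tau$ are algebraically independent.

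By Eq.(5), their first derivatives lie in the field $\mathbb F$ generated over $\mathbb C(y)$ by all $\sqrt{A_\tau(y)}$. We use the Kolchin–Ostrowski theorem (Kolchin 1968). It states that if elements with all first derivatives in a differential field of characteristic zero are algebraically dependent over it, and adjoining them adds no constants, then a nontrivial constant linear combination of them lies in the field.

Suppose, therefore, that $\sum_\tau c_\tau\beta_\tau=\sum_Sv_S\sqrt{A_S}$, with $v_S\in\mathbb C(y)$ and some $c_\tau\ne0$. Differentiating and using Lemma 2(1) gives

$$c_\tau\beta_\tau=v_{\{\tau\}}\sqrt{A_\tau}+\text{constant}.$$

Name the vertices so that $\rho_{\tau,i}\ne\rho_{\tau,j}$. Starting where $v_{\{\tau\}}$ is defined, move $Z_i$ along the line through $Z_i$ and $Z_l$. The angle at $Z_l$ is fixed, and the other two angles have a fixed sum. The cotangent of the angle at $Z_i$ is a nonconstant affine function of the displacement. The last display would then make $\operatorname{arccot}$ algebraic on an interval, which is false. This proves the independence.

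Now suppose that a branch agrees with $V$ on a set of positive measure in such a product of balls. As in Theorem 1, their third derivatives agree almost everywhere on that set. By Lemma 3(1), the derivatives of the branch are rational functions of $M=n(p+q)+\kappa T$ variables, so any $M+1$ of them satisfy a nonzero polynomial relation. By analyticity, the corresponding derivatives of $V$ satisfy this relation on the whole product of balls. Hence $M\ge\binom n3-n^2$, which is Eq.(4). □
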